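# Adaptive Crowd Access Path Optimization: A Bicriteria Approximation Scheme for Fixed Label and Latent Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers who reach an answer in the same way tend to make the same mistakes. The Access Path Model (APM) of Nushi et al. (2015) captures this with one latent variable per group of workers, and its optimizer divides the budget before any vote is seen. We study a requester who may choose each vote after reading the earlier ones, return to a group, and stop at any time. Such policies can be far cheaper than fixed plans, but the dynamic program for the best one has exponentially many states.

We prove that this optimum can be approximated arbitrarily well. Fix the number of labels, the number of latent values per path, and $\varepsilon>0$. Given the model, a randomized algorithm spends at most $1+\varepsilon$ times the budget and comes within an additive $\varepsilon$ of the best adaptive policy. The objective may be accuracy, information gain or any bounded utility. The running time is polynomial in the input length and the number of available votes. Costs, noise levels and correlation strengths are unrestricted. The constants are very large, so this is a complexity result and not a practical optimizer.

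## 1 Introduction

A requester with a limited budget must decide how much to spend on each group of similar workers. Nushi et al. (2015) call these groups *access paths* and look for a good *access plan*, which fixes the number of votes from each path. Their experiments also lead them to ask for methods that end the process once further votes have little to offer.

Both questions are parts of one problem: given the votes so far, whom should we ask next, if anyone? Correlation makes this problem important. A vote carries information about the answer, and also about how useful the rest of its path will be.

**Example 1.** A requester has a yes/no question about a rare disease, with both answers equally likely. She can post it on $N\ge5$ forums at unit cost per vote. Each forum independently has probability $5/N$ of being a specialist forum. Members of other forums always answer "never heard of it". A member of a specialist forum gives the true answer with probability $1/N$ and otherwise says "unsure".

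| Strategy | Budget | Accuracy |
|---|---|---|
| Ask every forum once, then ask a specialist forum $5N$ times | $6N$ | above $0.99$ |
| Any fixed plan | $B$ | at most $\frac12+\frac{5B}{2N^2}$ |

The first strategy learns the answer with probability at least $(1-e^{-5})^2$. Each vote of a fixed plan reveals it with probability $5/N^2$. Thus even the best fixed plan needs a budget of order $N^2$ to compete.

### 1.1 Contributions

Earlier guarantees for correlated votes either compare with fixed plans or lose a factor that depends on the instance.

| | Benchmark | Labels | Guarantee |
|---|---|---|---|
| Nushi et al. (2015) | fixed plan | any number | constant factor if information gain is submodular |
| Su et al. (2026) | fixed plan | any number | $1-1/e$, less a dependence penalty |
| Chen, Hassani and Krause (2017) | adaptive | any number | cost factor depending on noise and the number of hidden states |
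| This work (fixed latent alphabet) | adaptive | fixed number | additive $\varepsilon$ with budget $(1+\varepsilon)B$ |

We make the following contributions, all for a known model and a fixed number of labels.

- **An approximation scheme for the APM.** With a fixed latent alphabet, we approach the fully adaptive optimum in polynomial time, using slightly more budget (Theorem 2). To our knowledge, no such scheme was known for correlated groups that can be left and revisited.
- **General dependence within shallow paths.** The same guarantee holds for explicitly given Markov sources, provided that each can absorb only a sufficiently small fraction of the budget (Theorem 1).
- **Near-optimal stopping.** With a fixed latent alphabet, error probability plus expected cost can be minimized to within an additive $\varepsilon$ (Corollary 1).

## 2 Problem Statement

A *policy* repeatedly either buys a vote from a path of its choice or stops with a decision $d$ from a given finite list. Its utility is $U(d,y,x)\in[0,1]$, where $y$ is the true label and $x\in[0,B]$ is the amount charged. We assume that $U$ is non-increasing in $x$ and can be evaluated in polynomial time.

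**Problem 1 (Adaptive Access Path Selection).** Among policies that never spend more than $B$, maximize $\mathbb E\,U(d,Y,\mathrm{cost})$. Call the maximum $\mathrm{OPT}$.

**Quality criterion.** A policy is *$\varepsilon$-optimal* if it never spends more than $(1+\varepsilon)B$ and
$$\mathbb E\,U\big(d,Y,(\mathrm{cost}-\varepsilon B)^+\big)\ \ge\ \mathrm{OPT}-\varepsilon .$$
The expectation includes the policy's own randomness.

## 3 Access Path Model

**Layers.** The label $Y$ takes $K\ge2$ values. Each path $i\le N$ has a latent variable $Z_i$ with at most $L$ values, and the $Z_i$ are independent given $Y$. Path $i$ offers $M_i$ votes from a finite alphabet, at cost $c_i>0$ each. Given $Y$ and the latent variables, all votes are independent, and those of path $i$ have law $Q_i(\cdot\mid Z_i)$. All data are rational. The *size* of an instance is its bit length plus $\sum_iM_i$.

**Diminishing returns can fail.** Theorem 1 of Nushi et al. states that information gain is submodular in the APM. We cannot use it, because it fails even for $K=L=2$. Let $Y$ be uniform, with $P(Z=1\mid Y=0)=0$ and $P(Z=1\mid Y=1)=a$. Let each vote equal $Z$ with probability $3/4$. As $a\to0$, the gain of $n$ votes is asymptotic to $\frac{a^2}{8}\big((7/3)^n-1\big)$ nats. Two votes are then worth about $10/3$ times as much as one. Our proofs do not use submodularity.

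**Shallow paths and tokens.** We will reduce the APM to the following model.

An *$\eta$-shallow path* is an explicitly given finite acyclic Markov chain whose transition probabilities depend on $Y$. Leaving a state has a known cost, and every trajectory costs at most $\eta B$. The state must be sufficient: the vector of probabilities of a trajectory under the $K$ labels is determined, up to a scalar, by its last state. Every tree of vote histories has this property.

A terminal state may award a *token*, which gives access to a further source. A *token system* is a finite set $\Theta$ of types. Each type specifies a price per use, at least $\delta B$ for some $\delta>0$, and a maximum number of uses. It also specifies the joint law, given $Y$, of the outcomes of these uses in a finite alphabet. All paths and tokens are independent given $Y$.

## 4 Crowd Access Optimization

### 4.1 Shallow paths

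**Theorem 1.** *For every $K$, every $\varepsilon>0$ and every token system (possibly empty), there is an $\eta>0$ such that a randomized polynomial-time algorithm executes an $\varepsilon$-optimal policy on all instances whose paths are $\eta$-shallow. The degree of the polynomial is an absolute constant.*

*Sketch of Theorem 1.* We first buy all information and tokens that are nearly free. After that, any policy collects only a bounded expected amount of evidence, in very small steps. Each step acts almost like a short observation of finitely many Poisson signals, and a vector called its *signature* records the observation times.

A *menu* is a bounded-depth tree of signatures and costs that the paths can deliver by following local rules. Linear programming finds the largest menu. By duality and concentration, an adaptive policy almost never leaves this menu, however it interleaves the paths.

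The requests of the optimal policy are known only after it has made them. We therefore lend the menu player a small reserve of evidence, which it refills one phase late. The reserve is worth only $O(\varepsilon)$. Appendix A has the full proof. ∎

**Algorithm 1. Adaptive access to shallow paths**

1. Buy nearly free information and tokens (A.1).
2. Finish the few paths that remain individually informative (A.2).
3. Compute the menu by linear programming (A.4).
4. Play the resulting bounded-depth game, filling each request with the local rules from the linear program (A.5, A.6).

### 4.2 The full model

**Theorem 2.** *Fix $K$, $L$ and $\varepsilon>0$. A randomized algorithm executes an $\varepsilon$-optimal policy for every APM instance in time $C(K,L,\varepsilon)\cdot\mathrm{size}^{O(L)}$.*

*The policy uses a number of rounds bounded in terms of $K,L,\varepsilon$. Within a round, each path follows a stopping rule that reads only its own votes, and the only global action is to abandon the task.*

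*Sketch of Theorem 2.* Each pair of latent values of a path is separated at some rate per unit cost. A path has few such rates. Hence there is a wide band of rates such that the paths meeting it contribute little information and can be discarded.

On every remaining path, a shallow initial segment separates the fast pairs. A suitable middle segment says almost nothing about the slow pairs, so it can be simulated instead of bought. The saving pays for buying later votes in large batches, and the right to buy these batches is a token. Theorem 1 then applies. Appendix B has the full proof. ∎

**Corollary 1.** *For fixed $K,L,\varepsilon$, each of the following is achievable in the APM in randomized time polynomial in the size.*

1. *With budget $(1+\varepsilon)B$, accuracy within $\varepsilon$ of the best adaptive policy with budget $B$.*
2. *The same guarantee for information gain.*
3. *With no budget constraint, a value of $P(d\ne Y)+\mathbb E[\mathrm{cost}]$ within $\varepsilon$ of its minimum.*

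*Proof.* It suffices to obtain error $O(\varepsilon)$, with $1/\varepsilon\ge2$ an integer. For (1), take $U=\mathbf 1[d=y]$.

For (2), let the decisions be the distributions whose entries are positive multiples of $\varepsilon/K$. Every posterior $p$ has such a $d$ with $d\ge(1-\varepsilon)p$. So the best expected log-loss lies between the conditional entropy and that entropy plus $2\varepsilon$. Apply Theorem 2 to $U=1-\ln(1/d_y)/\ln(K/\varepsilon)$ with accuracy $\varepsilon/\ln(K/\varepsilon)$.

For (3), an optimal policy has expected cost at most 1, so cutting it off at $B=1/\varepsilon$ loses at most $\varepsilon$. Apply Theorem 2 to $U=(\mathbf 1[d=y]+B-x)/(1+B)$ with accuracy $\varepsilon^2$. ∎

### 4.3 Discussion

**The number of labels must be bounded.** It is NP-hard to distinguish set systems that $B$ sets cover from those in which any $B$ sets cover at most a $0.64$ fraction (Feige 1998). Let $Y$ consist of a uniform element and a fair bit, and let the task be to guess the bit. Each set is a path with one unit-cost vote. The vote shows the bit if the set contains the element, and is blank otherwise. Here $L=3$.

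A policy sees only blanks until it learns the bit, so adaptivity does not help. Also, $(1+\varepsilon)B$ sets cover at most $1+\varepsilon$ times as much as the best $B$ sets. For small $\varepsilon$, simulating an $\varepsilon$-optimal policy therefore separates the two cases. A version of Theorem 2 that is polynomial in $K$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Limitations.** The constants involve iterated towers of exponentials, and we report no experiments. We do not know whether the budget slack can be removed, or whether $L$ may be unbounded when paths are not shallow.

## 5 Related Work

**Fixed plans.** The model and the planning problem are due to Nushi et al. (2015), who build on Krause and Guestrin (2005). Su et al. (2026) analyze greedy allocation for correlated language models and show that it can fail badly under general dependence. Krause and Guestrin (2009) compute optimal adaptive policies on chains and prove hardness for more general graphical models.

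**Sequential testing.** Chernoff (1959) and Naghshvar and Javidi (2013) study repeatable experiments as the error tends to zero. Gan, Jia and Li (2021) give logarithmic approximations for repeatable experiments under a separation condition. Chen, Hassani and Krause (2017) allow tests that are correlated through one explicitly listed hidden variable. In the APM that variable would have $KL^N$ values.

**Stochastic optimization.** The closest approximation schemes are those of Bhalgat, Goel and Khanna (2011), Li and Yuan (2013), and Fu, Li and Xu (2018). From them we take bounded decision trees, signatures, Poisson approximation and budget slack. Their items are used once, whereas a path keeps a state and can be resumed. For resumable arms, constant-factor guarantees are known for bandit objectives (Guha and Munagala 2013; Ma 2018; Guha 2026).

**Other borrowed tools.** Per-arm flow programs and their prices go back to Whittle (1988). Poisson limits of statistical experiments are treated by Le Cam (1986). Smoothing a value function to compare frequent with infrequent control follows Krylov (1999). Finding an empty band of scales by averaging is a standard device.

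## 6 Conclusion

With fixed label and latent alphabets, the best adaptive use of a known APM can be approached in polynomial time, up to an additive error and a small budget slack. This holds although information gain is not submodular and fixed plans can be quadratically wasteful. Local stopping rules, coordinated a bounded number of times, are enough.

## Appendix A. Proof of Theorem 1

Scale $B$ to 1 and let $\varepsilon\le1/10$. It suffices to construct an $O(\varepsilon)$-optimal policy. A policy with budget 1 uses tokens at most $H=\lceil1/\delta\rceil$ times (take $\delta=1$ if $\Theta$ is empty).

To *give up* is to stop with an arbitrary decision. Our policy gives up on any observation that it considers impossible. We write $|\cdot|$ for the $\ell_1$ norm, and we multiply and divide vectors coordinatewise.

### A.1 Buying what is nearly free

The policy keeps a set of $k$ *live* labels and a set of *active* token types, initially all of them. Let $p$ be the posterior conditioned on $Y$ being live. Finished paths are removed, and their tokens enter the *inventory*.

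For each other path, let $P_y$ be the law of its future under label $y$, and let $\mu$ be the average of $P_y$ over the live labels. Let $u_y(s)$ be the density of $P_y$ with respect to $\mu$ on the trajectory from the current state to $s$. By sufficiency it depends only on $s$. Under $\mu$ the path is Markov and $u$ is a nonnegative martingale with $|u|=k$. In particular $P_y\le K\mu$.

Define the *score*
$$g(s)=\|u(s)-\mathbf 1\|_2^2+\mathbf 1[s\text{ awards an active token}].$$
It is a $\mu$-submartingale that starts at 0 and is at most $K^2$. Set
$$A_0=2K^2\ln\frac{2K}{\varepsilon},\qquad W_0=A_0+|\Theta|(4A_0+4H+16),\qquad \Lambda=\frac{2K(K+|\Theta|)(W_0+K^2)}{\varepsilon^2}.$$

Repeat the following loop.

1. Drop every label with $p_y<\varepsilon/K$. Deactivate every type of which the inventory holds at least $H$ tokens. Later tokens of these types are ignored.
2. Recompute $\mu$ and $g$. For each path, find by backward induction a stopping rule maximizing $\mathbb E_\mu[g-\Lambda\,\mathrm{cost}]$. Call its value $v_i\ge0$.
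3. If $\sum_iv_i\le W_0$, exit. Otherwise run these rules on a minimal set of paths with $\sum\mathbb E_\mu g\ge W_0$.

Give up if the loop would spend more than $\varepsilon$ or make more than $2(K+|\Theta|)/\varepsilon$ purchases.

**Lemma 1.** *With probability at least $1-3\varepsilon$, the loop exits with $Y$ live.*

*Proof.* We first show that a purchase, given that $Y$ is live, causes a drop or a deactivation with probability at least $1/2$. Let $A=\sum\mathbb E_\mu\|u-\mathbf 1\|_2^2$ over the chosen paths.

Suppose $A\ge A_0$. We have
$$\|u-\mathbf 1\|_2^2=\frac1k\sum_{y<y'}(u_y-u_{y'})^2\le2\sum_{y<y'}\big(\sqrt{u_y}-\sqrt{u_{y'}}\big)^2 .$$
So some pair satisfies $\sum_i(1-\mathbb E_\mu\sqrt{u_yu_{y'}})\ge A/(2K^2)$. The new posterior $p'$ then has
$$\mathbb E\sqrt{p'_yp'_{y'}}\le\prod_i\mathbb E_\mu\sqrt{u_yu_{y'}}\le\frac{\varepsilon}{2K}.$$
By Markov's inequality, one of the two labels is dropped with probability at least $1/2$.

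Suppose $A<A_0$. Then some active type has $\mu$-expected count $T\ge4A_0+4H+16$. By Cauchy–Schwarz, its expected count under each live label is at least $T-\sqrt{AT}\ge T/2\ge2H+8$. The count is a sum of independent indicators. By Chebyshev's inequality it reaches $H$ with probability at least $1/2$.

Hence the expected number of purchases made while $Y$ is live is at most $2(K+|\Theta|)$. By minimality, $v_i\ge0$ and $P_y\le K\mu$, each has expected cost at most $K(W_0+K^2)/\Lambda$. Their total expected cost is at most $\varepsilon^2$. So each of the two reasons to give up has probability at most $\varepsilon$ while $Y$ is live. Finally, each of at most $K$ drops removes the true label with probability at most $\varepsilon/K$. ∎

Consider the residual instance at exit, with prior $p$ and budget 1. The optimal policy can be replayed there. It reads purchased transitions for free and uses stocked tokens in place of ignored ones. By Lemma 1 it is therefore enough to be $O(\varepsilon)$-optimal for the residual instance.

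From now on "label" means live label, and $\mu$ and $g$ are fixed. The exit condition says that all randomized stopping rules satisfy
$$\sum_i\mathbb E_\mu g\ \le\ W_0+\Lambda\sum_i\mathbb E_\mu\mathrm{cost}.\tag{1}$$

### A.2 Small steps

Let $q\le1/4$ be a small constant, and require $\Lambda\eta\le q/2$. Put $\Psi(s)=\mathbb E_\mu[g(\text{terminal state})\mid s]\ge g(s)$. A nonterminal state is *quiet* if $\Psi(s)\le q$. At a quiet state every $u_y$ lies in $[1/2,3/2]$.

If $m$ paths are initially not quiet, then (1) gives $mq\le W_0+\Lambda m\eta$, so $m\le2W_0/q$. We finish these paths at once, which costs at most $\varepsilon$ for small $\eta$. By replay, this does not lower the expected optimum.

A *step* from a quiet state makes one transition. If the new state has $\Psi>q$, the path *escapes* and is run to its end as part of the same step. Only the first transition is charged, and we call this the *nominal cost*. The *step problem* allows steps and token uses, with nominal costs. Its optimum is at least that of the residual instance.

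A step from $s$ to $s'$ has *jump* $J=(\xi,\theta)$. Here $\xi=u(s')/u(s)\in[0,2K]^k$, and $\theta$ is the active token awarded, or $\emptyset$. Under label $y$, the step has density $\xi_y$ with respect to $\mu$. Define
$$\omega(J)=\|\xi-\mathbf 1\|_2^2+\mathbf 1[\theta\ne\emptyset],\qquad w(s)=\mathbb E_\mu\,\omega(J).$$
We call $w(s)$ the *weight* of the step. It is known before the step is taken. Orthogonality of martingale increments and $u_y(s)\ge1/2$ give
$$w(s)\le4\big(\mathbb E_\mu g(s')-g(s)\big).\tag{2}$$
So the $\mu$-expected total weight remaining in a quiet path is at most $4q$. Its expected remaining weight plus nominal cost is at most $\rho=4q+\eta$.

**Lemma 2.** *Let $W=16(W_0+4\Lambda)$. Under every label, a policy with nominal cost at most 2 has expected total weight at most $W$ and expected uncharged cost at most $KW\eta/q$.*

*Proof.* Fix $y$. Simulating all other sources under label $y$ turns the policy into a randomized stopping rule for each path. The probabilities that this rule steps from a given quiet state under $P_y$ and under $\mu$ differ by a factor of at most 2. So the total nominal cost under $\mu$ has mean at most 4.

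Let $\bar g$ be the total expected final score under $\mu$, and let $\bar e$ be the expected number of escapes. Then $q\bar e\le\bar g$, and (1) gives
$$\bar g\le W_0+\Lambda(4+\eta\bar e)\le W_0+4\Lambda+\bar g/2 .$$
Thus $\bar g\le W/8$. By (2), the expected weight under $P_y$ is at most $8\bar g$. The expected number of escapes under $P_y$ is at most $K\bar e$, and each costs at most $\eta$. ∎

For a fixed label $y$, let $P^\mu$ be the law of a run in which steps follow $\mu$ and tokens follow $P_y$.

**Lemma 3.** *If a run has total weight at most $w^*$ surely, then $P_y(E)\le\big(e^{w^*}P^\mu(E)\big)^{1/2}$ for every event $E$ of that run.*

*Proof.* The density of $P_y$ with respect to $P^\mu$ is the product of the $\xi_y$. Each factor has conditional second moment at most $1+w(s)\le e^{w(s)}$. So the density has second moment at most $e^{w^*}$. Apply Cauchy–Schwarz. ∎

### A.3 Steps as Poisson signals

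Let $n$ denote an inventory, including the past outcomes of its tokens. Let $\mathcal C$ be the class of functions
$$f(\ell,n)=\sup_{a\in\mathcal A(n)}\langle\ell,a\rangle,\qquad \ell\in\mathbb R_{\ge0}^k,\quad\emptyset\ne\mathcal A(n)\subseteq[0,1]^k .$$
These functions are convex, homogeneous and 1-Lipschitz in $\ell$ for the norm $|\cdot|$. Write $\|f\|$ for the supremum of the absolute value over $|\ell|=1$ and all $n$.

An *experiment* is a random vector $X\ge0$ with mean $\mathbf 1$, together with a random finite collection of new tokens. It acts by $f\mapsto\mathbb E f(\ell X,\,n+\text{tokens})$. These operators commute, are monotone, preserve $\mathcal C$, and do not increase $\|\cdot\|$ on homogeneous functions. We use three kinds.

**Steps.** Put $T_Jf(\ell,n)=f(\ell\xi,n+\theta)$ and $S=\mathbb E_\mu T_J$. By homogeneity, $Sf(p,n)$ is the expected value of $f$ at the posterior and inventory after the step.

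**Smoothing.** For $\sigma\le1$, the experiment $G_\sigma$ has no tokens and $X_y=\exp(\sigma\mathcal N_y-\sigma^2/2)$, with independent standard normal $\mathcal N_y$. For $f\in\mathcal C$ we have $\|G_\sigma f-f\|\le2\sigma$.

For $f\in G_\sigma\mathcal C$, the map $z\mapsto f(\ell e^z,n)$ has derivatives up to order three bounded by $O_\sigma(|\ell e^z|)$. This follows by differentiating the Gaussian density. Write $\partial_yf$ for its first derivatives at $z=0$.

**Poisson signals.** Take a jump with $\omega=\omega(J)>0$, and let $\nu$ be Poisson with mean $t/\omega$. The experiment $\Pi^J_t$ has $X=\xi^\nu e^{-t(\xi-\mathbf 1)/\omega}$ and awards $\nu$ copies of $\theta$. These experiments form a semigroup in $t$, with generator
$$\mathcal L_Jf=\frac{T_Jf-f-\sum_y(\xi_y-1)\partial_yf}{\omega(J)} .$$
Since $\mathbb E_\mu\xi=\mathbf 1$, every step satisfies
$$Sf-f=\mathbb E_\mu[\omega(J)\mathcal L_Jf].\tag{3}$$

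A *partition* divides the jumps with $\omega>0$ into finitely many cells $\Gamma$, each with a representative $J_\Gamma$. The *signature* of a step is the vector $r$ with $r_\Gamma=\mathbb E_\mu[\omega(J)\mathbf 1(J\in\Gamma)]$. Its norm $|r|$ is the weight of the step. For any vector $r\ge0$, put $\Pi_r=\prod_\Gamma\Pi^{J_\Gamma}_{r_\Gamma}$.

**Lemma 4.** *For all $\sigma,\kappa\in(0,1]$ there is a partition such that it and each of its refinements satisfy the following for all $f\in G_\sigma\mathcal C$.*

*(a) $\|\Pi_rf-f\|\le C_\sigma|r|$, where $C_\sigma$ depends only on $\sigma$ and $K$.*

*(b) $\|Sf-\Pi_rf\|\le2\kappa|r|$ for every step of signature $r$, if $|r|$ is below a threshold depending on $\sigma$, $\kappa$ and the partition used.*

*(c) If $r$ refers to a refinement and $\bar r$ is obtained by summing over the original cells, then $\|\Pi_rf-\Pi_{\bar r}f\|\le\kappa|r|$.*

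*Proof.* We find a partition such that $\|\mathcal L_Jf-\mathcal L_{J'}f\|\le\kappa$ whenever $J$ and $J'$ share a cell. Fix $n$ and $\ell$ with $|\ell|=1$, and put $F(\xi)=f(\ell\xi,n)$. If $\theta=\emptyset$ and $\|\xi-\mathbf 1\|_\infty\le t\le1/2$, Taylor's theorem gives
$$\mathcal L_Jf=\tfrac12v^{\top}\nabla^2F(\mathbf 1)\,v+O_\sigma(t),\qquad v=\frac{\xi-\mathbf 1}{\|\xi-\mathbf 1\|_2}.$$
Choose $t$ small and divide these jumps finely by direction.

On all other jumps $\omega\ge t^2$. For each $\theta$, both $\omega$ and the numerator of $\mathcal L_Jf$ are bounded and Lipschitz in $\xi$, uniformly in $f,\ell,n$. Divide these jumps into small boxes. All cells can be described by rational linear inequalities. The same two estimates with $t=1/2$ give $\|\mathcal L_Jf\|\le C_\sigma$.

The operators $\Pi_r$ preserve $G_\sigma\mathcal C$. So (a) follows by differentiating $\Pi_{tr}f$ in $t$, and (c) by differentiating $\Pi_{tr}\Pi_{(1-t)\bar r}f$.

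For (b), equation (3) puts $Sf-f$ within $\kappa|r|$ of $\sum_\Gamma r_\Gamma\mathcal L_{J_\Gamma}f$. Each $\mathcal L_{J_\Gamma}\mathcal L_{J_{\Gamma'}}f$ is a fixed linear combination of shifts of $f$ and its derivatives up to order two, and so is uniformly bounded. Hence $\Pi_rf-f$ is within $O(|r|^2)$ of the same sum. ∎

**Constants.** We fix the remaining constants in the following order.

1. The *coarse* partition comes from Lemma 4 with $\sigma=\varepsilon$ and $\kappa=\varepsilon^2/W$. It has $m$ cells.
2. Put $\gamma=\min\{1/2,\ \varepsilon/(mC_\sigma)\}$ and $D=\lceil W/(\varepsilon\gamma)\rceil$.
3. The *fine* partition refines both the coarse one and the partition for $\sigma'=\kappa'=\varepsilon/D$. It has $m'$ cells.
4. Choose $\Delta>0$ so that $\tau=(D+2)\Delta$ satisfies $Dm'\tau(1+C_{\sigma'})\le\min\{\gamma,\varepsilon\}$.
5. Choose $q\le\gamma/4$ sufficiently small, and then $\eta$ sufficiently small.

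These constants depend on the instance only through $k\le K$. We take the smallest $\eta$ over all values of $k$.

### A.4 Menus

A *request* is a pair $(r,c)$ of a fine signature and a cost. Its entries are nonnegative multiples of $\Delta$, with $|r|\le1$ and $c\le1$.

The only *menu* of depth 0 is the empty set. A *branch* of depth $j$ is a request followed by a menu of depth $j-1$. A menu of depth $j$ is a set of branches of depth $j$. Thus a branch is a tree with a request on each edge. The number $N_0$ of branches of depth at most $D$ is a constant.

A *schedule* of a path for a branch assigns a randomized stopping rule to every edge. The path takes steps according to this rule, starting where it stopped on the parent edge. Its *delivery* on the edge is the sum of the fine signatures and nominal costs of these steps.

A vector $\mathbf s$ of path states *serves* a branch of depth $j$ if there are schedules whose total $\mu$-expected delivery is within $(j+1)\Delta$ of the request, in every coordinate of every edge. Let $\mathcal M_j(\mathbf s)$ be the menu of all depth-$j$ branches that $\mathbf s$ serves.

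Serving is a linear feasibility problem of polynomial size. For each path, edge $e$ and state $s$, use nonnegative variables with
$$\mathrm{go}_{e,s}+\mathrm{end}_{e,s}=\mathrm{end}_{\mathrm{parent}(e),s}+\sum_{s'}\mathrm{go}_{e,s'}\,\mu(\text{a step from }s'\text{ ends at }s).$$
Here $\mathrm{go}$ vanishes at terminal states, and on the first edge the parent term is the indicator of the current state. Expected deliveries are linear in $\mathrm{go}$. A solution is implemented by stepping with probability $\mathrm{go}/(\mathrm{go}+\mathrm{end})$.

The next lemma shows that coordination between paths almost never achieves anything outside the menu.

**Lemma 5.** *Let $1\le j\le D$. Run any policy under $P^\mu$ from $\mathbf s$, with total weight at most 1 and nominal cost at most 1. Let $\mathbf s'$ be its final state, and let $a$ be its total delivery rounded down to multiples of $\Delta$. Then*
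$$P^\mu\Big(\big(a,\mathcal M_{j-1}(\mathbf s')\big)\notin\mathcal M_j(\mathbf s)\Big)\le N_0\,e^{5-\Delta/\sqrt\rho}.$$

*Proof.* Fix a branch that $\mathbf s$ does not serve, and let $\mathbf a$ list all its requests. We bound the probability that the run produces this branch.

The achievable vectors of expected deliveries form a compact convex set. It misses the box of radius $(j+1)\Delta$ around $\mathbf a$. By separation there is a price vector $\lambda$ with $|\lambda|=1$ and
$$\Phi:=\sum_i\phi_i(s_i)<\langle\lambda,\mathbf a\rangle-(j+1)\Delta .$$
Here $\phi_i(s)$ is the largest expected $\lambda$-value of a schedule for path $i$ started at $s$. We have $0\le\phi_i\le\rho$ and $\Phi+\Delta\le1$.

Let $z_t$ be the value of the policy's $t$-th step at the prices of the first edge. Then $\sum_t|z_t|\le2$. Taking one step and continuing optimally is a schedule, so a step from $s$ to $s'$ satisfies
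$$\mathbb E_\mu\phi_i(s')\le\phi_i(s)-z_t.$$
Put $\alpha=\rho^{-1/2}\ge1$. Since $\alpha^2\phi_i\le1$,
$$\mathbb E_\mu[1+\alpha\phi_i(s')]\le(1+\alpha\phi_i(s))\exp\Big(\frac{-\alpha z_t}{1+\alpha\phi_i(s)}\Big)\le(1+\alpha\phi_i(s))\,e^{-\alpha z_t+|z_t|}.$$
Therefore
$$F=\prod_i(1+\alpha\phi_i)\cdot\exp\sum_t(\alpha z_t-|z_t|)$$
is a nonnegative supermartingale along the run. It starts at a value at most $e^{\alpha\Phi}$.

Suppose the run produces the fixed branch, and let $\Phi'=\sum_i\phi_i(s_i')$. From $\mathbf s'$ one may take no step on the first edge and then serve each branch of $\mathcal M_{j-1}(\mathbf s')$. Hence
$$\Phi'+\sum_tz_t\ \ge\ \langle\lambda,\mathbf a\rangle-j\Delta\ >\ \Phi+\Delta.$$
Using $\ln(1+\alpha\phi_i)\ge(\alpha-1)\phi_i$, the final value of $F$ satisfies
$$\ln F\ge(\alpha-1)(\Phi+\Delta)-4\ge\alpha\Phi+\alpha\Delta-5 .$$
Markov's inequality and a union bound over branches finish the proof. ∎

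### A.5 The menu game bounds the optimum

For a menu $\mathcal M$ and an amount spent $x\in[0,1]$, define $V_{\mathcal M,x}(\ell,n)$ as the largest value among the following moves. Moves that take $x$ above 1 are forbidden.

- **Stop.** The value is $\max_d\sum_y\ell_yU(d,y,x)$.
- **Use a token** of price $c$. The value is $\sum_oV_{\mathcal M,x+c}(\ell P(o),n_o)$. Here $P_y(o)$ is the probability of outcome $o$ given $y$ and the token's past, and $n_o$ records the outcome. If that past is impossible under $y$, use any distribution.
- **Take a branch** $((r,c),\mathcal M')\in\mathcal M$. The value is $\Pi_rV_{\mathcal M',x+c}(\ell,n)$.

The game lasts at most $D+H$ moves before stopping. By induction $V_{\mathcal M,x}\in\mathcal C$. Let $V^*$ be its value at $x=0$, with menu $\mathcal M_D(\mathbf s)$ and the initial states, posterior and inventory of the step problem.

**Lemma 6.** *The optimum of the step problem is at most $V^*+O(\varepsilon)$.*

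*Proof.* Follow an optimal policy. End a *phase* as soon as its weight reaches $\gamma$, so that each phase has weight at most $2\gamma\le1$. Alongside the policy, keep a menu $\mathcal M$, an amount $x$, and a coarse vector $b$ called the *reserve*. Initially $\mathcal M=\mathcal M_D(\mathbf s)$, $x=0$ and $b=3\gamma\mathbf 1$. Update them as follows.

- A step subtracts its coarse signature from $b$.
- A token use adds its price to $x$.
- At the end of phase $j$, let $(r,c)$ be its delivery rounded down and $\mathbf s'$ the current state. Add $\bar r$ to $b$, add $c$ to $x$, and replace $\mathcal M$ by $\mathcal M'=\mathcal M_{D-j}(\mathbf s')$.

Just before the last update, declare *failure* and end the analysis if $j=D$ or $((r,c),\mathcal M')\notin\mathcal M$. The first event requires total weight $W/\varepsilon$, so it has probability at most $\varepsilon$ by Lemma 2. For the second, apply Lemmas 5 and 3 to each phase, conditionally on its past and on $Y$. The total probability is at most $\varepsilon$ for small $\rho$.

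The amount $x$ never exceeds what the policy has been charged. The reserve stays nonnegative, because the current phase removes at most $2\gamma$ and all roundings together remove at most $Dm'\Delta\le\gamma$.

Consider the potential
$$\Omega=\Pi_bG_\sigma V_{\mathcal M,x}(p,n)\in[0,1],$$
where $p$ and $n$ are the policy's current posterior and inventory. By Lemma 4(a), it starts at a value at most $V^*+2\sigma+3\gamma mC_\sigma\le V^*+5\varepsilon$. There are three kinds of change.

*A step with coarse signature $r$.* Apply Lemma 4(b) to $f=\Pi_{b-r}G_\sigma V_{\mathcal M,x}$. The expected new potential is $Sf\le\Pi_rf+2\kappa|r|=\Omega+2\kappa|r|$.

*A token use.* This move is legal in the game for every $\ell$ and every inventory containing that token. The resulting inequality for $V$ survives averaging by $\Pi_bG_\sigma$. So the potential does not increase in expectation.

*The end of a phase.* The branch is a legal move, so Lemma 4(c) gives
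$$\Pi_{b+\bar r}G_\sigma V_{\mathcal M',x+c}\le\Pi_bG_\sigma\Pi_rV_{\mathcal M',x+c}+\kappa|r|\le\Pi_bG_\sigma V_{\mathcal M,x}+\kappa|r| .$$

The total weight in the analysis is at most $2\gamma D$. So the expected increase of $\Omega$ is at most $6\kappa\gamma D=O(\varepsilon)$. When the policy stops without failure, $\Omega$ is at least its conditional expected utility. This follows from the stop move, Jensen's inequality and the monotonicity of $U$ in $x$. Failure contributes at most $2\varepsilon$. ∎

### A.6 Playing the game on real paths

The algorithm plays the game using the true posterior and inventory. When it first takes a branch, it fixes schedules that serve this branch. It executes each edge by running the schedules of all paths for that edge. It gives up if some coordinate of the delivery is about to exceed the request by more than $\tau$, or ends more than $\tau$ below it.

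**Lemma 7.** *If the utility is charged the game's amount $x$, this policy has expected utility at least $V^*-O(\varepsilon)$.*

*Proof.* We first bound the probability of giving up. Under $P^\mu$, draw all trajectories and schedule coins in advance. This defines the delivery on every edge of every branch of the initial menu.

Each coordinate of a delivery is a sum of independent nonnegative contributions $X_i$, one per path. Expand $X_i^2$ over pairs of steps and bound the expected remainder by $\rho$. This gives $\mathbb EX_i^2\le2\rho\,\mathbb EX_i$. The sum has mean at most 2, so its variance is at most $4\rho$.

The mean is within $(D+1)\Delta$ of the request. By Chebyshev's inequality and a union bound over a constant number of coordinates, the policy gives up with $P^\mu$-probability $O(\rho)$. The constant here does not depend on $q$ or $\eta$. The run has weight at most $D(1+m'\tau)\le2D$. So Lemma 3 bounds the true probability by $\varepsilon$ for small $\rho$.

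Now consider an edge $((r,c),\mathcal M')$. While it is executed, track
$$\Pi_bG_{\sigma'}V_{\mathcal M',x+c}(p,n),\qquad b=r+\tau\mathbf 1-(\text{fine signature delivered so far})\ge0 .$$
At the start, this is within $2\sigma'+C_{\sigma'}m'\tau$ of the value of the move. By Lemma 4(b), a step of weight $w$ changes its expectation by at most $2\kappa'w$. At the end $b\le2\tau\mathbf 1$, so it is within $2\sigma'+2C_{\sigma'}m'\tau$ of $V_{\mathcal M',x+c}(p,n)$.

Each of at most $D$ edges thus loses $O(\varepsilon/D)$. Token uses and stopping agree exactly with the game. ∎

**Cost.** The nominal cost is at most $x+D\tau\le x+\varepsilon$. The policy also gives up if its uncharged cost would exceed $\varepsilon$. By Lemma 2 this has probability at most $\varepsilon$ for small $\eta$. Including the initial purchases of A.1 and A.2, the total cost is at most $x+4\varepsilon$. By Lemmas 1, 6 and 7, the policy is $O(\varepsilon)$-optimal.

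**Running time.** The game has bounded depth. Apart from the final decision, it has a bounded number of distinct moves, since tokens with equal type and history are interchangeable. After truncating the Poisson counts, move values can be computed to accuracy $\varepsilon/(D+H)$ in polynomial time. This loses a further $O(\varepsilon)$. The rest is a bounded number of backward inductions and linear programs. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Again $B=1$, and we aim for error $O(\varepsilon)$, with $1/\varepsilon\ge10$ an integer. Write $h^2(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$ for the squared Hellinger distance and TV for total variation distance.

**Lemma 8.** *Let $P$ and $P'$ be laws of a finite sequence. Let $h_t^2$ be the squared Hellinger distance between their conditional laws at position $t$, given the past. For every $a>0$,*
$$\mathrm{TV}(P,P')\le P\Big(\sum_th_t^2>a\Big)+2\sqrt{2a}.$$

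*Proof.* Let $P''$ follow $P'$ until the running sum would exceed $a$, and follow $P$ afterwards. Backward induction gives $h^2(P,P'')\le a$, so $\mathrm{TV}(P,P'')\le\sqrt{2a}$. The laws $P'$ and $P''$ can be coupled to agree unless the threshold is crossed. Under $P''$ this has probability at most $P(\sum h_t^2>a)+\sqrt{2a}$. ∎

### B.1 Polynomially many states

Let $A$ be the size of the vote alphabet and put $\zeta=\varepsilon/\sum_iM_i$. Replace each $Q_i(o\mid z)$ by the smallest power of $1/(1+\zeta)$ that is at least $\max\{Q_i(o\mid z),\zeta/A\}$. Then renormalize each row. This changes each vote law by at most $2\zeta$ in TV, and the whole model by at most $2\varepsilon$. We work with the new model.

The likelihood of a vote sequence under each $z$ is now determined by its length and its $L$ sums of exponents. We take these numbers as the state of the path. The state is sufficient and has $C(L,\varepsilon)\cdot\mathrm{size}^{O(L)}$ values. Votes that cause the same transition are equally likely under every $z$, so nothing is lost by observing only states.

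### B.2 An empty band of rates

Section B.4 defines, for each $\delta$, a token system that depends only on $K,L,\varepsilon,\delta$. Let $\eta(\delta)$ be the constant that Theorem 1 gives for it.

For $R\ge1$, put $k^*=\lceil R/\varepsilon^3\rceil$ and define
$$\eta_0=1/R,\qquad\eta_{k+1}=\min\{\eta_k/4,\ \eta(\eta_k/2)\}\quad(0\le k<k^*).$$
Choose $R^+>R$ so large that, for all $k\le k^*$,
$$R^+\ge4/\eta_k\qquad\text{and}\qquad(4L/\eta_k)\,e^{-R^+\eta_k/4}\le\varepsilon.\tag{4}$$
Let $R_1=1$ and $R_{j+1}=R_j^+$ for $j\le j^*=\lceil L^2\ln K/\varepsilon^2\rceil$.

The *rates* of path $i$ are $1/c_i$ and the numbers $h^2(Q_i(\cdot|z),Q_i(\cdot|z'))/c_i$ for $z<z'$. There are at most $L^2$ of them.

Fix an optimal policy. Let $I_i$ be the expected sum, over its votes from path $i$, of the mutual information between $Y$ and the vote given the past. By the chain rule $\sum_iI_i\le\ln K$. So for some $j\le j^*$, the paths with a rate in $(R_j,R_{j+1}]$ have total $I_i$ at most $\varepsilon^2$.

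Discard these paths. When the policy asks for one of their votes, draw it from its predictive law given the transcript. By the chain rule, the Kullback–Leibler divergence from the true to the simulated law of $(Y,\text{transcript})$ is the sum of the discarded $I_i$. By Pinsker's inequality we obtain a policy $\pi$ on the retained paths, with budget 1 and value at least $\mathrm{OPT}-\varepsilon$.

Write $R=R_j$. A retained path is either *expensive*, with $c_i\ge1/R$, or *cheap*, with $c_i<1/R^+$. Two of its latent values are either *close*, with $h^2\le Rc_i$, or *far*, with $h^2>R^+c_i$.

### B.3 Skipping the middle votes

For $k<k^*$ and a cheap path, put
$$n_i=\lfloor\eta_{k+1}/c_i\rfloor,\qquad m_i=\lfloor\eta_k/c_i\rfloor-n_i .$$
The votes numbered $n_i+1,\dots,n_i+m_i$ are its *middle votes*. These ranges are disjoint for different $k$. So for some $k$, the expected cost that $\pi$ spends on middle votes is at most $\varepsilon^3/R$.

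Fix this $k$ and write $\eta=\eta_{k+1}$ and $\delta=\eta_k/2$. By (4), $\eta/2\le n_ic_i\le\eta$ and $m_ic_i\ge\delta$.

Let $\hat Z_i$ be the maximum likelihood estimate of $Z_i$ from the block of votes $\lfloor n_i/2\rfloor+1,\dots,n_i$. By the Bhattacharyya bound, $\hat Z_i$ is far from $Z_i$ with probability at most
$$Le^{-R^+c_in_i/2}\le Le^{-R^+\eta/4}.$$
Given $Y$ and the latent variables, the decision to start this block is independent of its votes. A path on which the block is started has cost at least $\eta/4$, so at most $4/\eta$ blocks are started. By (4), with probability at least $1-\varepsilon$ every completed block gives a close estimate.

Now simulate $\pi$, drawing its middle votes from $Q_i(\cdot\mid\hat Z_i)$ instead of buying them. When all estimates are close, the squared Hellinger distances sum to at most $R$ times the cost of the middle votes. Under the true law, the sum therefore exceeds $\varepsilon^2$ with probability at most $2\varepsilon$. Apply Lemma 8 with $a=\varepsilon^2$, placing $(Y,Z_1,\dots,Z_N)$ first in the sequence. The simulation changes the law by at most $5\varepsilon$.

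For $t\ge1$, answer the request for vote $n_i+m_i+t$ with real vote $n_i+t$. Both are fresh draws from $Q_i(\cdot\mid Z_i)$. Buy these real votes in batches of $m_i$. Since
$$n_i+m_i\lceil t/m_i\rceil\le n_i+m_i+t,$$
the simulation never buys more votes from a path than $\pi$ has requested.

For expensive paths set $n_i=0$ and $m_i=1$. In the *batched instance* $\mathcal I(j,k)$, each retained path offers its first $\min\{n_i,M_i\}$ votes singly and afterwards only complete batches. The single votes form an $\eta$-shallow path, and every batch costs at least $\delta$. We have shown that some $\mathcal I(j,k)$ has optimum at least $\mathrm{OPT}-6\varepsilon$.

### B.4 Batches as tokens

Put $H'=\lceil2/\delta\rceil$ and $\beta=\varepsilon/(H'(L+2))$. Divide the simplex of distributions on the latent values into finitely many cells of $\ell_\infty$ diameter at most $\beta$. Summarize a batch by the cell that contains the posterior of $Z_i$, computed from that batch alone under a uniform prior.

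A batch can be regenerated from its cell by sampling from the uniform-prior predictive law conditioned on that cell. Under each $z$, the error is at most $L\beta$ in TV. Indeed, relative to the predictive law, the true density is $L$ times the posterior of $z$. The regenerated density is $L$ times the average of this posterior over the cell.

At each final state $s$ of the single votes, award a token whose type consists of the following data.

1. The matrices $P(Z_i\mid Y,s)$ and $P(\text{cell}\mid Z_i)$, with each row rounded, within $\beta$ in TV, to a fixed finite set of distributions.
2. The batch price, rounded down to a multiple of $\varepsilon\delta$. It remains at least $\delta$.
3. The number of available batches, capped at $H'$.

No token is awarded if there is no complete batch or if its price exceeds 1. A token draws one latent value from the first matrix and then independent cells from the second. The set of possible types depends only on $K,L,\varepsilon,\delta$, as B.2 required.

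Policies transfer in both directions between the batched instance and the token instance. One direction reports cells, and the other regenerates batches. Couple the latent value at the first use of each token, and then each outcome in turn. With at most $H'$ uses, the total error is at most $H'(L+2)\beta=\varepsilon$. True prices lie between the token prices and $1+\varepsilon$ times the token prices.

Since $\eta\le\eta(\delta)$, Theorem 1 applies to the token instance. It yields an $O(\varepsilon)$-optimal policy for $\mathcal I(j,k)$.

### B.5 The algorithm

There are only constantly many pairs $(j,k)$. For each, construct the policy of B.4. Each is a policy for the original instance and spends at most $1+O(\varepsilon)$ on every run. By B.3, one of them is $O(\varepsilon)$-optimal.

Estimate the value of each policy by simulating the known model. By Hoeffding's inequality, a constant number of runs makes all estimates accurate to $\varepsilon$ with probability at least $1-\varepsilon$. Execute the policy with the best estimate. Rescaling $\varepsilon$ gives the stated guarantee, and B.1 together with Theorem 1 gives the running time.

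The rounds of this policy are the purchases in A.1, the initial completion in A.2, the edges of the menu game, and the token uses. Their number is bounded in terms of $K,L,\varepsilon$. In each round every path follows its own stopping rule unless the policy gives up. ∎
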